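# The Price of Learning Lifts: Exact Minimax Regret in Large-Scale A/B Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking A/B tests by lift requires the posterior expected lift of each test. Basu and Berman (2024) write this quantity as a ratio of the local false discovery rate (lfdr) at two points. We ask how accurately the ratio can be learned from $N$ experiments, and we find the minimax regret, with its exact constant, for bounded nonparametric priors. If the log relative risk has standard error $\sigma$, the regret is an explicit multiple of $\kappa^{1/4}e^{2\sigma\sqrt\kappa}/N$, where $\kappa\sim\log N/\log\log N$ solves an explicit equation. This exceeds the error for the lfdr itself, and for absolute effects, by more than any power of $\log N$. A single Bessel function describes the transition as $\sigma$ tends to zero. A two-step estimator attains the bound. We also find the exact minimax loss of net profit when implementation costs vary across experiments.

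## 1 Introduction

Firms usually report an A/B test as a lift, the relative change in a conversion rate. The Ranking by Lifts (RBL) procedure of Basu and Berman (2024) uses lifts to choose which challengers to implement. It values a test with standardized statistic $h$ and standard error $\sigma$ through the identity

$$
\mathbb E[\text{lift}\mid h]=\frac{lfdr(h)}{lfdr(h+\sigma)}-1. \tag{1}
$$

In practice the lfdr is estimated from other experiments. Identity (1) suggests that an experimenter who can learn the lfdr can learn lifts about equally well.

In this paper we show that this is false, and we compute the price exactly. The identity uses the lfdr at $h+\sigma$, but errors are weighted by how often $h$ occurs. In the right tail, $h$ is exponentially more common than $h+\sigma$. A small group of strong winners therefore accounts for almost all of the error.

Methodologically, we reduce the problem to computing the Frobenius norm of the shift $p(x)\mapsto p(x+\sigma)$ on a weighted space of polynomials. This norm grows exponentially in the square root of the degree. The number $\kappa$ of learnable moments must therefore be located to within $o(\sqrt\kappa)$, whereas existing rate results need it only up to a constant factor.

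### 1.1 Empirical Bayes Regret for Absolute Effects

Regret is the excess squared error over an oracle who knows the prior. For a bounded normal mean, the minimax regret has order $\kappa^2/N$. Polyanskiy and Wu (2021) proved the lower bound. Chen and Wu (2026) proved the upper bound, improving on Jiang and Zhang (2009). Chen and Wu also show that the marginal density can be estimated with squared Hellinger error of order $\kappa/N$. When the null proportion is known, the plug-in lfdr, truncated at one, has mean squared error at most four times this Hellinger error.

### 1.2 Empirical Bayes Regret for Lifts

A lift is the exponential of a normal mean, minus one. The closest work is Kang, Polyanskiy and Teh (2026). They obtain the order $\kappa^{r+1}/N$ for the $r$th power of the mean. For the exponential, their Theorem 3 and Remark 2 give the upper bound $N^{-1+C/\log\log N}=e^{O(\kappa)}/N$. We show that the correct exponent is $2\sigma\sqrt\kappa$, and we determine the polynomial factor and the constant.

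### 1.3 Executive Summary

- The minimax regret for lifts is given by formula (4) below, uniformly over bounded standard errors (Proposition 3).
- For fixed $\sigma$, the same rate holds in a shrinking neighborhood of every prior, including the global null (Proposition 4). Our estimator incurs almost all of its regret at statistics near $2\sqrt\kappa$.
- When cost-to-profit ratios vary continuously, the minimax loss of net profit has the same rate, with an explicit constant (Proposition 5).

### 1.4 Paper Organization

Section 2 sets up the problem and states the main formula. Section 3 gives the estimator, and Section 4 proves its optimality. Section 5 evaluates the formula numerically. Sections 6 and 7 cover related work and limitations. Appendix A treats net profit.

## 2 Problem Formulation

Experiment $i$ has lift $\ell_i$, and its estimated log relative risk has known standard error $\sigma_i$. Put $\eta_i=\log(1+\ell_i)/\sigma_i$. We use the normal model behind (1), in which one lfdr function serves all experiments. The $\eta_i$ are independent draws from an unknown prior $G$, and the standardized statistics are independent with $H_i\mid\eta_i\sim N(\eta_i,1)$.

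The experimenter sees $H_1,\dots,H_N$ and then evaluates a further independent experiment with statistic $H$ and standard error $\sigma\in(0,\bar\sigma]$. The oracle reports $\ell_G(H)=\mathbb E_G[e^{\sigma\eta}-1\mid H]$. An estimator $\hat\ell$ has regret

$$
R(\hat\ell,G)=\mathbb E_G\{\hat\ell(H)-\ell_G(H)\}^2 .
$$

Fix $a\le0<b$ and $\pi_0\in(0,1)$. Let $\mathcal G$ consist of all priors on $[a,b]$ with mass at least $\pi_0$ at zero. The smallest and largest possible lifts are $\underline\ell=e^{\sigma a}-1$ and $\bar\ell=e^{\sigma b}-1$. Put $M=(b-a)/2$ and $\gamma=\frac12+\frac1\pi$. Define $\kappa$ by

$$
\kappa\log\frac{4\kappa}{eM^2}=\log N. \tag{2}
$$

With $I_0$ and $I_1$ denoting modified Bessel functions, let

$$
B(k,s)=\frac{\sqrt k}{s}I_1(2s\sqrt k)-k=\sum_{r\ge1}\frac{k^{r+1}s^{2r}}{r!\,(r+1)!},\qquad B=B(\kappa,\sigma). \tag{3}
$$

Our main result is that, as $N\to\infty$ and uniformly in $\sigma\in(0,\bar\sigma]$,

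$$
\boxed{\ \inf_{\hat\ell}\sup_{G\in\mathcal G}R(\hat\ell,G)\ \sim\ (1+\bar\ell)^2\,(1+\underline\ell)^{\frac12+\frac1\pi}\,e^{-\sigma^2/2}\,\frac BN .\ } \tag{4}
$$

Here $\sim$ means that the ratio tends to one. The two extreme regimes are

$$
B\sim\frac{\sigma^2\kappa^2}{2}\quad\text{if }\sigma\sqrt\kappa\to0,
\qquad
B\sim\frac{\kappa^{1/4}e^{2\sigma\sqrt\kappa}}{2\sqrt\pi\,\sigma^{3/2}}\quad\text{if }\sigma\sqrt\kappa\to\infty .
$$

The first agrees with the known order for absolute effects. The second covers every fixed $\sigma$.

## 3 Minimax Procedure for Estimating Lifts

### 3.1 Rewriting the Value Component

Let $\mu=(a+b)/2$ and $X_i=H_i-\mu$. From now on, $\eta$ and $G$ refer to the effect after subtracting $\mu$. Thus all priors live on $[-M,M]$, and the null is at $\eta_0=-\mu$.

Let $\varphi$ be the standard normal density, and let $\psi_r$ be the Hermite polynomials that are orthonormal for $\varphi$. For a finite signed measure $\nu$ on $[-M,M]$, put

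$$
L_\nu(x)=\int e^{\eta x-\eta^2/2}\,d\nu(\eta)=\sum_{r\ge0}A_r(\nu)\psi_r(x),\qquad A_r(\nu)=\frac{\int\eta^r\,d\nu}{\sqrt{r!}} .
$$

The density of $X$ is $f_G=\varphi L_G$, so $\mathbb E_G\psi_r(X)=A_r(G)$. Write $\tau g(x)=g(x+\sigma)$. Identity (1) becomes

$$
1+\ell_G(x+\mu)=e^{\sigma\mu}v_G(x),\qquad v_G=\frac{\tau L_G}{L_G}=\mathbb E_G[e^{\sigma\eta}\mid X=\cdot\,]\in[e^{-\sigma M},e^{\sigma M}].
$$

Following Chen and Wu (2026), we work with the weight $w_G=\varphi/L_G$. Let $\mathcal P_k$ denote the polynomials of degree less than $k$.

### 3.2 The Proposed Algorithm

Set

$$
d=\big\lceil\sqrt{\kappa/\log\kappa}\,\big\rceil,\qquad k_\pm=\lceil\kappa\rceil\pm2d,\qquad n=\lfloor N/\kappa\rfloor .
$$

> **Two-Step Lift Estimator**
>
> **Step 1.** Choose a prior $\tilde G$ on $[-M,M]$ that minimizes
> $$\max_{r<k_+}\Big|A_r(\tilde G)-\frac1n\sum_{i\le n}\psi_r(X_i)\Big|.$$
> Put $\tilde L=L_{\tilde G}$, and let $\tilde p_j$ be the orthonormal polynomials for $\tilde w=w_{\tilde G}$.
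>
> **Step 2.** Use the remaining experiments to form
> $$\hat L=\tilde L+\sum_{j<k_+}\Big\{\frac1{N-n}\sum_{i>n}\frac{\tilde p_j(X_i)}{\tilde L(X_i)}-\int\tilde p_j\varphi\Big\}\tilde p_j .$$
>
> **Output.** Let $\hat v$ be $\tau\hat L/\hat L$ clipped to $[e^{-\sigma M},e^{\sigma M}]$, with $\hat v=1$ where $\hat L\le0$. Report $\hat\ell(h)=e^{\sigma\mu}\hat v(h-\mu)-1$.

Step 1 is a version of the denoised method of moments of Wu and Yang (2020). The function $\hat L$ depends on neither $\pi_0$ nor $\sigma$, so one fit serves experiments of all sizes.

## 4 Statistical Guarantees

We first show that about $\kappa$ moments of the prior can be learned. We then compute the variance that these moments contribute. Matching upper and lower bounds follow.

Constants $C$ and all error terms are uniform over priors on $[-M,M]$ and over $\sigma\in(0,\bar\sigma]$, unless stated otherwise. We write $o_*(1)$ for a quantity that is $O(e^{-C\sqrt\kappa})$ for every fixed $C$. We drop the subscript $G$ when the prior is clear.

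By (2), $e^{O(\kappa\log\log\kappa)}=N^{o(1)}$. By (3), $B\ge\sigma^2\kappa^2/2$, so $\sigma^2\kappa=o(B)$. Put $\omega_r=(M/2)^r/\sqrt{r!}$. Stirling's formula and (2) give

$$
\log\big(N\omega^2_{\lceil\kappa\rceil\pm d}\big)\sim\mp d\log\kappa\sim\mp\sqrt{\kappa\log\kappa}.
$$

Hence

$$
\omega_{\lceil\kappa\rceil+d}=o_*(1)N^{-1/2},\qquad \omega_{\lceil\kappa\rceil-d}^{-1}=o_*(1)N^{1/2}. \tag{5}
$$

In the same way, $\omega_{k_\pm}=N^{-1/2+o(1)}$.

### 4.1 The Number of Learnable Moments

Let $g=\sum g_r\psi_r$ be a polynomial plus a function $L_\nu$. With $K=M+\bar\sigma+1$, define

$$
\|g\|_*=\sum_r|g_r|e^{K\sqrt r},\qquad g_{\ge k}=\sum_{r\ge k}g_r\psi_r,\qquad \|g\|_w^2=\int g^2w .
$$

**Lemma 1 (Norm Comparisons.)** *Let $k\in\{k_-,k_+\}$, $p\in\mathcal P_k$ and $w=w_G$. Let $P$ be the projection onto $\mathcal P_k$ in $L^2(w)$. Then:*

*(a) $\|g\|_w\le C\|g\|_*$ and $\|\tau g-g\|_w\le C\sigma\|g\|_*$.*

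*(b) $\|p\|_*\le e^{C\sqrt\kappa}\|p\|_w$ and $\|g-Pg\|_*\le e^{C\sqrt\kappa}\|g_{\ge k}\|_*$.*

*(c) $\|L_G\|_*\le C$ and $\|(L_G)_{\ge k}\|_*\le N^{-1/2+o(1)}$.*

*(d) For all $x$, $|p(x)|\le N^{o(1)}e^{x^2/(2\log\kappa)}\|p\|_w$ and $|(L_G)_{\ge k}(x)|\le N^{-1/2+o(1)}e^{x^2/(2\log\kappa)}$.*

**Proof.** We have $e^{-M|x|-M^2/2}\le L_G(x)\le e^{M|x|}$. Since $\psi_j'=\sqrt j\,\psi_{j-1}$, Taylor's formula gives

$$
\int\psi_j^2e^{sx}\varphi=e^{s^2/2}\int\psi_j(x+s)^2\varphi(x)\,dx=e^{s^2/2}\sum_r\binom jr\frac{s^{2r}}{r!}\le e^{s^2/2+2|s|\sqrt j}. \tag{6}
$$

So for $0\le s\le K$, the norm of $\psi_j$ in $L^2(e^{s|x|}\varphi)$ is at most $Ce^{s\sqrt j}$. The triangle inequality now bounds $\|g\|_w$, $\|g\|_f$ and $\|g'(\cdot+t)\|_w$ by $C\|g\|_*$, for $0\le t\le\bar\sigma$. Integrating the last bound over $t\in[0,\sigma]$ completes (a).

By Cauchy–Schwarz, $\|p\|_*\le e^{C\sqrt\kappa}\|p\|_\varphi$. Since $\varphi^2=wf$, also $\|p\|_\varphi^2\le\|p\|_w\|p\|_f\le C\|p\|_w\|p\|_*$. These inequalities give the first part of (b). The second part follows from $g-Pg=g_{\ge k}-Pg_{\ge k}$.

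Next, $|A_r(G)|\le2^r\omega_r$. The series $\sum_{r\ge k}2^r\omega_re^{K\sqrt r}$ and $\sum_{r\ge k}2^r\omega_r(\log\kappa)^{r/2}$ have term ratios tending to zero, and their first terms are $N^{-1/2+o(1)}$. The first series gives (c).

Mehler's formula states that $\sum_rt^r\psi_r(x)^2=(1-t^2)^{-1/2}e^{tx^2/(1+t)}$ for $0<t<1$. Taking $t=1/\log\kappa$ gives $|\psi_r(x)|\le2(\log\kappa)^{r/2}e^{x^2/(2\log\kappa)}$. With (b) and the second series, this proves (d). ∎

The bound $|A_r|\le2^r\omega_r$ is too crude to fix the degree, because the factor $2^r$ moves the cutoff by order $\kappa/\log\kappa$. Chebyshev polynomials remove this factor. Let $\Lambda$ be the arcsine law on $[-M,M]$.

**Lemma 2 (Sharp Cutoff.)**

*(a) If $\nu$ is a difference of two priors and $\rho=\max_{r<k_+}|A_r(\nu)|$, then*
$$\|(L_\nu)_{\ge k_+}\|_*\le o_*(1)(\rho+N^{-1/2}).$$

*(b) There is a linear map from $\{p\in\mathcal P_{k_-}:\int p\varphi=0\}$ to signed measures $\nu_p$ of total mass zero such that*
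$$\|L_{\nu_p}-p\|_*\le o_*(1)\|p\|_*,\qquad \sup\Big|\frac{d\nu_p}{d\Lambda}\Big|\le o_*(1)\sqrt N\,\|p\|_* .$$

**Proof.** Let $T_0=1$ and $T_r(M\cos t)=2(M/2)^r\cos rt$ be the monic Chebyshev polynomials. Put $\Gamma_r(\nu)=\int T_r\,d\nu/\sqrt{r!}$. For $r\ge1$, the standard expansions are

$$
\eta^r=\sum_{s\le r/2}\binom rs\Big(\frac M2\Big)^{2s}T_{r-2s},\qquad
T_r=\sum_{s\le r/2}(-1)^s\frac r{r-s}\binom{r-s}s\Big(\frac M2\Big)^{2s}\eta^{r-2s}.
$$

The ratio $r!(r-2s)!/\{(r-s)!\}^2$ is at least one and is largest at $r=2s$, where it is at most $4^s$. Therefore

$$
|A_r|\le\sum_{s\le r/2}\frac{(M^2/2)^s}{s!}|\Gamma_{r-2s}|,\qquad
|\Gamma_r|\le2\sum_{s\le r/2}\frac{(M^2/4)^s}{s!}|A_{r-2s}|. \tag{7}
$$

We also use $\sqrt{i+2s}\le\sqrt i+\sqrt{2s}$ and the following bound, valid for fixed $C$ because $d\log d/\sqrt\kappa\to\infty$:

$$
\sum_{s\ge d/2}\frac{C^se^{K\sqrt{2s}}}{s!}=o_*(1). \tag{8}
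$$

(a) By the first inequality in (7),

$$
\|(L_\nu)_{\ge k_+}\|_*\le\sum_i|\Gamma_i|e^{K\sqrt i}\sum_{s:\,i+2s\ge k_+}\frac{(M^2/2)^se^{K\sqrt{2s}}}{s!}.
$$

If $i<\lceil\kappa\rceil+d$, then $|\Gamma_i|\le C\rho$ by (7), and the inner sum is $o_*(1)$ by (8). For larger $i$, we use $|\Gamma_i|\le4\omega_i$ and bound the inner sum by $C$. By (5), these terms total $o_*(1)N^{-1/2}$.

(b) Write $p=\sum g_r\psi_r$ and $k_0=\lceil\kappa\rceil-d$. There is a unique $\nu_p$ whose $\Lambda$-density lies in $\mathcal P_{k_0}$ and which satisfies $A_r(\nu_p)=g_r$ for $r<k_0$. Its mass is $g_0=0$. By orthogonality, $\Gamma_r(\nu_p)=0$ for $r\ge k_0$.

The second inequality in (7) therefore holds for every $r$ with $g$ in place of $A$. Substituting it in the first gives

$$
|A_r(\nu_p)|\le2\sum_s\frac{(3M^2/4)^s}{s!}|g_{r-2s}|.
$$

For $r\ge k_0$, only $s\ge d/2$ contributes, so (8) gives the first claim.

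For $r\ge1$ we have $\int T_r^2\,d\Lambda=2(M/2)^{2r}$. The density is thus bounded by $\sum_{r<k_0}|\Gamma_r|/\omega_r$, which is at most $C\|p\|_*/\omega_{k_0}$ for large $N$. Now apply (5). ∎

### 4.2 The Variance Caused by the Shift

Let $p_j$ be the orthonormal polynomials for $w=w_G$, with positive leading coefficients. Let $m=L_G'/L_G$ be the posterior mean of $\eta$. It is nondecreasing and bounded by $M$ in absolute value. The prior will affect the variance through the average

$$
\bar m_k(G)=\frac1\pi\int_0^\pi m(2\sqrt k\cos t)(1+\cos t)\,dt .
$$

Positive arguments of $m$ receive total weight $\gamma$ in this average. That is the source of the exponent $\frac12+\frac1\pi$ in (4).

**Lemma 3 (Exponential Moments.)** *As $k\to\infty$, uniformly in $G$ and $s\in(0,2\bar\sigma]$,*

$$
Z_k(s):=\sum_{j<k}\int p_j^2e^{sx}w\ \sim\ e^{-s\bar m_k(G)}\{k+B(k,s)\}.
$$

**Proof.** The proof has four steps.

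*Step 1: the Gaussian weight.* We claim that, uniformly for bounded $s>0$,

$$
\int\psi_j^2e^{sx}\varphi\sim I_0(2s\sqrt j)\qquad(j\to\infty). \tag{9}
$$

Let $Y$ take the value $r\ge0$ with probability proportional to $(s^2j)^r/(r!)^2$. By (6), the ratio of the two sides of (9) is $e^{s^2/2}\,\mathbb E\prod_{i<Y}(1-i/j)_+$. A direct computation gives

$$
\mathbb E(Y/\sqrt j-s)^2=2s^2\{1-(I_1/I_0)(2s\sqrt j)\}.
$$

This tends to zero uniformly, since $I_1/I_0\to1$ at infinity. The product lies in $[0,1]$ and equals $e^{-Y^2/(2j)}+o(1)$ when $Y=O(\sqrt j)$. This proves (9).

*Step 2: the recurrence coefficients.* Write $xp_i=\alpha_{i+1}p_{i+1}+\beta_ip_i+\alpha_ip_{i-1}$. Let $J$ be the corresponding tridiagonal matrix, so that $\int x^lp_ip_{i'}w=(J^l)_{ii'}$. For the weight $\varphi$, this matrix is $J^0$, with $\alpha_i=\sqrt i$ and $\beta_i=0$.

We have $-w'/w=x+m$. Integrating $(p_i^2)'w$ and $(p_ip_{i-1})'w$ by parts gives

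$$
\beta_i=-\int mp_i^2w,\qquad \frac i{\alpha_i}=\alpha_i+\int mp_ip_{i-1}w. \tag{10}
$$

The second identity appears in the proof of Lemma 9 of Chen and Wu (2026). It follows that $|\beta_i|\le M$, that $|\alpha_i-\sqrt i|\le M$, and that

$$
\alpha_i=\sqrt i-\frac12\int mp_ip_{i-1}w+O(i^{-1/2}).
$$

Now let $j\to\infty$ with $|i-j|\le j^{3/4}$ and $|i-i'|\le1$. Near index $j$, the matrix $J/(2\sqrt j)$ has diagonal entries tending to $0$ and adjacent entries tending to $1/2$. Counting paths gives, for each fixed $l$,

$$
\int\Big(\frac x{2\sqrt j}\Big)^lp_ip_{i'}w\ \longrightarrow\ \frac1\pi\int_0^\pi\cos^lt\,\cos\{(i-i')t\}\,dt .
$$

Consider the law of $x/(2\sqrt j)$ under the probability densities $p_i^2w$ and $\frac12(p_i+p_{i-1})^2w$. By the method of moments, these laws converge to the laws of $\cos t$ under $dt/\pi$ and $(1+\cos t)\,dt/\pi$. This holds along any sequence of priors and admissible indices.

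Both limits have continuous distribution functions, so the distribution functions converge uniformly. The function $m(2\sqrt j\,\cdot)$ has total variation at most $2M$. Its integrals against the two laws therefore differ by $o(1)$ from its integrals against their limits. Put

$$
m^{(r)}=\frac1\pi\int_0^\pi m(2\sqrt j\cos t)\cos(rt)\,dt,\qquad r=0,1.
$$

Then $\bar m_j=m^{(0)}+m^{(1)}$, and uniformly in $G$ and $|i-j|\le j^{3/4}$,

$$
\beta_i=-m^{(0)}+o(1),\qquad \alpha_i=\sqrt i\,\Big\{1-\frac{m^{(1)}+o(1)}{2\sqrt j}\Big\}. \tag{11}
$$

*Step 3: comparison with the Gaussian weight.* Fix $\epsilon\in(0,M)$ and define

$$
J_\pm=\Big\{1-\frac{m^{(1)}\mp\epsilon}{2\sqrt j}\Big\}J^0+(2M-m^{(0)}\pm\epsilon)I .
$$

For large $j$, the matrices $J_-$, $J+2MI$ and $J_+$ have nonnegative entries. By (11), they are ordered entrywise within distance $j^{3/4}$ of index $j$.

For each of these matrices $U$, consider the series $\sum_ls^l(U^l)_{jj}/l!$. The terms with $l\le j^{3/4}$ are ordered in the same way. Since $(U^l)_{jj}\le(C\sqrt{j+l})^l$, the remaining terms total $o(1)$.

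For $U=J+2MI$, the series equals $e^{2sM}\int p_j^2e^{sx}w$. For $U=J_\pm$, (9) shows that it is asymptotic to

$$
e^{s(2M-m^{(0)}\pm\epsilon)}\,I_0\big(2s\sqrt j-s(m^{(1)}\mp\epsilon)\big)\ \sim\ e^{s(2M-\bar m_j\pm2\epsilon)}\,I_0(2s\sqrt j).
$$

To check the last relation, pass to a subsequence. If $s\sqrt j\to\infty$, use $I_0(z)\sim e^z/\sqrt{2\pi z}$. If $s\sqrt j$ is bounded, then $s\to0$ and continuity suffices. Letting $\epsilon\to0$ gives, uniformly,

$$
\int p_j^2e^{sx}w\sim e^{-s\bar m_j}I_0(2s\sqrt j).
$$

*Step 4: summation.* The terms with bounded $j$ are bounded, and

$$
\sum_{j<k}I_0(2s\sqrt j)\sim\int_0^kI_0(2s\sqrt y)\,dy=k+B(k,s).
$$

Pass to a subsequence along which $s$ converges. If the limit is zero, all factors $e^{-s\bar m_j}$ tend to one. If the limit is positive, the terms with $j<k-k^{3/4}$ are negligible. For the other terms, $\bar m_j=\bar m_k+o(1)$, by the total variation argument of Step 2. The lemma follows in both cases. ∎

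For a Borel set $W$, define

$$
Q_k(G,W)=\sum_{j<k}\int_W(\tau p_j-p_j)^2\,\frac{w_G}{v_G}.
$$

This is the trace of a quadratic form, so any $w_G$-orthonormal basis of $\mathcal P_k$ gives the same value. Let

$$
W_N=[\,2\sqrt\kappa-\kappa^{1/4},\ 2\sqrt\kappa+\kappa^{1/4}\,].
$$

**Lemma 4 (Size and Location of the Variance.)** *For $k\in\{k_-,k_+\}$,*

$$
Q_k(G,\mathbb R)\sim e^{-\sigma\bar m_k(G)-\sigma^2/2}\,B .
$$

*If $\sigma$ is bounded away from zero, then $Q_k(G,\mathbb R\setminus W_N)=o(B)$.*

**Proof.** The behavior of $I_0$ and $I_1$ at zero and infinity gives

$$
0\le\partial_k\log B(k,\sigma)=\frac{I_0(2\sigma\sqrt k)-1}{B(k,\sigma)}\le\frac{C(1+\sigma\sqrt k)}k.
$$

Since $k-\kappa=o(\sqrt\kappa)$, we have $B(k,\sigma)\sim B$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $\sigma\sqrt k\to\infty$.* Note that $(w/v)(x-\sigma)=e^{\sigma x-\sigma^2/2}w(x)$. Hence

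$$
\sum_{j<k}\int(\tau p_j)^2\frac wv=e^{-\sigma^2/2}Z_k(\sigma).
$$

Also $\sum_{j<k}\int p_j^2w/v=O(k)=o(B)$. Lemma 3 and the triangle inequality give the first claim.

If $\sigma$ is bounded away from zero, Lemma 3 shows that $Z_k(s)$ has order $k^{1/4}e^{2s\sqrt k}$ for $s\in\{\sigma/2,\sigma,2\sigma\}$. The part of $Z_k(\sigma)$ coming from $|x-2\sqrt k|>y$ is at most

$$
e^{-\sigma(2\sqrt k+y)}Z_k(2\sigma)+e^{\sigma(2\sqrt k-y)/2}Z_k(\sigma/2)=O(e^{-\sigma y/2})Z_k(\sigma).
$$

Taking $y=\kappa^{1/4}/2$ proves the second claim.

*Case 2: $\sigma\sqrt k$ is bounded.* Now $v\to1$ uniformly. Thus $Q_k(G,\mathbb R)\sim\|e^{\sigma D}-I\|_F^2$, where $D$ is the matrix of differentiation on $\mathcal P_k$ in the basis $(p_j)$ and $\|\cdot\|_F$ is the Frobenius norm. Let $D^0$ be the same matrix for the basis $(\psi_j)$. Its operator norm is at most $\sqrt k$.

The matrix $D$ is strictly upper triangular. As in Chen and Wu (2026), integration by parts gives $D_{ij}=\alpha_j\mathbf 1\{i=j-1\}+\int mp_ip_jw$ for $i<j$. Bessel's inequality then yields $\|D-D^0\|_F\le2M\sqrt k$. Therefore

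$$
\|e^{\sigma D}-e^{\sigma D^0}\|_F\le2M\sigma\sqrt k\,e^{(1+2M)\sigma\sqrt k}=o(\sqrt B).
$$

Finally, (6) and dominated convergence give

$$
\|e^{\sigma D^0}-I\|_F^2=\sum_{r\ge1}\binom k{r+1}\frac{\sigma^{2r}}{r!}\sim B(k,\sigma). \qquad ∎
$$

### 4.3 Properties of the Data-Driven Procedure

**Proposition 1 (Upper Bound.)** *Uniformly in $G$, $\sigma$ and $W$, the two-step estimator satisfies*

$$
N\,\mathbb E_G\int_W\frac{(\hat v-v_G)^2}{\min(\hat v,v_G)}f_G\ \le\ Q_{k_+}(G,W)+o(B).
$$

**Proof.** Write $k=k_+$, $\Delta=L-\tilde L$ and $\rho=\max_{r<k}|A_r(G-\tilde G)|$. Let $\tilde P$ be the projection onto $\mathcal P_k$ in $L^2(\tilde w)$. Given the first $n$ observations, the $j$th coefficient in Step 2 of the algorithm has mean $\int\tilde p_j\Delta\tilde w$. Hence

$$
e:=\hat L-L=\xi-(\Delta-\tilde P\Delta),\qquad \xi=\sum_{j<k}\xi_j\tilde p_j,
$$

where the $\xi_j$ are conditionally centered sample means.

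*Bias.* The definition of $\tilde G$ gives

$$
\rho\le2\max_{r<k}\Big|\frac1n\sum_{i\le n}\psi_r(X_i)-A_r(G)\Big|.
$$

By (6), $\mathbb E\rho^2\le e^{C\sqrt\kappa}/N$. Lemmas 1(b) and 2(a) then give

$$
\mathbb E\|\Delta-\tilde P\Delta\|_*^2=o(1/N). \tag{12}
$$

*A likely event.* By Lemma 1(d), the fourth moments of $\psi_r(X)$ and $\tilde p_r(X)/\tilde L(X)$ are at most $N^{o(1)}$ for $r<k$, whatever $\tilde G$ is. So $\mathbb E\rho^4$ and $\mathbb E\max_j\xi_j^4$ are at most $N^{-2+o(1)}$. Each of the events

$$
E_1=\{\rho\le N^{-1/8}\},\qquad E_2=\{\max_j|\xi_j|\le N^{-1/8}\}
$$

therefore fails with probability at most $N^{-3/2+o(1)}$.

Put $T=3\sqrt{\log N}$. On $[-T,T]$ we have $L\ge N^{-o(1)}$, and Lemma 1 gives

$$
|\Delta|\le N^{o(1)}(\rho+N^{-1/2}),\qquad |\Delta-\tilde P\Delta|\le N^{-1/2+o(1)},\qquad |\xi|\le N^{o(1)}\max_j|\xi_j| .
$$

Uniformly on this interval, $\tilde L/L=1+o(1)$ on $E_1$, and $\hat L/L=1+o(1)$ on $E_2$.

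We always have $|\hat v-v|\le C\sigma$. Also $\mathbb P(|X|>T-\bar\sigma)=O(N^{-4})$. Thus the failure of $E_1\cap E_2$ and the region $|x|>T-\bar\sigma$ together contribute $o(\sigma^2/N)$. Elsewhere, $\tau\hat L/\hat L-v=(\tau e-ve)/\hat L$, clipping reduces the error, and $\hat v/v=1+o(1)$. Consequently,

$$
\mathbb E\int_W\frac{(\hat v-v)^2}{\min(\hat v,v)}f\le(1+o(1))\,\mathbb E\Big[\mathbf 1_{E_1}\int_W(\tau e-ve)^2\frac wv\Big]+o(\sigma^2/N). \tag{13}
$$

Condition on the first $n$ observations and split the right side into squared bias and variance. Since $|v-1|\le C\sigma$, Lemma 1(a) and (12) show that the bias contributes $o(\sigma^2/N)$.

*Variance.* On $E_1$, the weights $w$, $\tilde w$ and $\varphi L/\tilde L^2$ agree up to a factor $1+o(1)$ on $[-T,T]$. Each is at most $Ce^{3M|x|}\varphi$ everywhere. For $p\in\mathcal P_k$, Lemma 1(d) gives

$$
\int_{|x|>T}p^2e^{3M|x|}\varphi=O(N^{-4})\|p\|_w^2.
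$$

So the three weighted norms agree on $\mathcal P_k$ up to a factor $1+o(1)$.

For $p=\sum z_j\tilde p_j$, the conditional variance of $\sum z_j\xi_j$ is at most $(N-n)^{-1}\int p^2\varphi L/\tilde L^2$. Hence $(\xi_j)$ has covariance at most $(1+o(1))I/N$. The same holds for the coordinates of $\xi$ in the basis $(p_j)$, because the change of basis has norm $1+o(1)$. The variance term in (13) is thus at most

$$
\frac{1+o(1)}N\sum_{j<k}\int_W(\tau p_j-vp_j)^2\frac wv\ \le\ \frac{1+o(1)}N\Big\{\sqrt{Q_k(G,W)}+C\sigma\sqrt k\Big\}^2 .
$$

The result follows because $Q_k(G,W)=O(B)$ and $\sigma^2k=o(B)$. ∎

### 4.4 Limits on All Procedures

Let $\epsilon_N=e^{-8M\sqrt\kappa}$. For a prior $G^\circ$, which may depend on $N$, define the neighborhood

$$
\mathcal N(G^\circ)=\{(1-\epsilon_N)G^\circ+\epsilon_NG' : G'\text{ a prior on }[-M,M]\}.
$$

For $|x|\le3\sqrt\kappa$, the posterior odds of the second component are at most $C\epsilon_Ne^{2M|x|}=o(1)$. Hence, uniformly over $G\in\mathcal N(G^\circ)$,

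$$
\bar m_{k_\pm}(G)=\bar m_{k_\pm}(G^\circ)+o(1),\qquad \sup_{W_N}|v_G-v_{G^\circ}|=o(1). \tag{14}
$$

**Proposition 2 (Lower Bound.)** *Let $G_0=(1-\epsilon_N)G^\circ+\epsilon_N\Lambda$. Uniformly over $G^\circ$, $\sigma$, $W$ and all estimators $\check v$,*

$$
\sup_{G\in\mathcal N(G^\circ)}N\,\mathbb E_G\int_W\frac{(\check v-v_G)^2}{v_{G_0}}f_G\ \ge\ Q_{k_-}(G_0,W)-o(B).
$$

**Proof.** Write $k=k_-$, and use the subscript $0$ for quantities built from $G_0$. By clipping, we may assume that $\check v$ is bounded.

*A parametric family.* Let $P$ project onto $\mathcal P_k$ in $L^2(w_0)$. Choose a $w_0$-orthonormal basis $e_0,\dots,e_{k-1}$ of $\mathcal P_k$ with $e_0$ proportional to $PL_0$. Since $\|L_0\|_{w_0}=1$, Lemma 1(a)–(c) gives $\|e_0\|_*\le C$. Thus $e_0$ contributes only $O(\sigma^2)$ to $Q_k(G_0,W)$.

For $j\ge1$ we have $\int e_j\varphi=\int e_jL_0w_0=0$, so Lemma 2(b) applies to $e_j$. Define

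$$
u_j=L_{\nu_{e_j}},\qquad G_t=G_0+\sum_{j=1}^{k-1}t_j\nu_{e_j},\qquad |t_j|\le\kappa/\sqrt N .
$$

By Lemmas 1(b) and 2(b), $\|u_j-e_j\|_*=o_*(1)$, and the $\Lambda$-density of $G_t-G_0$ is uniformly $o_*(1)=o(\epsilon_N)$. Hence $G_t\in\mathcal N(G^\circ)$, and $L_t/L_0=1+o(1)$ uniformly on $\mathbb R$. The Fisher information of one observation has entries $\int u_iu_j\varphi/L_t$, so it is at most $(1+o(1))I$.

*The van Trees argument* (Gill and Levit, 1995). Give the $t_j$ independent densities proportional to $\cos^2\{\pi\sqrt Nt_j/(2\kappa)\}$ on their range. Let $S$ be the gradient in $t$ of the log joint density of $t$ and the data. Then

$$
\mathbb ESS^\top\preceq\{(1+o(1))N+\pi^2N/\kappa^2\}I=(1+o(1))NI .
$$

For each $x$, integration by parts in $t$ gives $\mathbb E[\{\check v(x)-v_t(x)\}S]=\mathbb E\nabla_tv_t(x)$. By Cauchy–Schwarz,

$$
N\,\mathbb E\{\check v(x)-v_t(x)\}^2\ge(1-o(1))\,|\mathbb E\nabla_tv_t(x)|^2 . \tag{15}
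$$

We have $\partial_jv_t=(\tau u_j-v_tu_j)/L_t$. Its average over $t$ is $(1+o(1))(\tau u_j-\bar vu_j)/L_0$, where $\bar v=\mathbb E[v_t/L_t]/\mathbb E[1/L_t]$ satisfies $|\bar v-1|\le C\sigma$.

Multiply (15) by $f_0/v_0$ and integrate over $W$. Since $f_t\ge(1-o(1))f_0$, the supremum in the proposition is at least

$$
(1-o(1))\sum_{j=1}^{k-1}\int_W(\tau u_j-\bar vu_j)^2\frac{w_0}{v_0}.
$$

By Lemma 1(a), $\tau u_j-\bar vu_j$ is within $C\sigma$ of $\tau e_j-e_j$ in $L^2(w_0)$. The sum is therefore at least

$$
\Big\{\sqrt{Q_k(G_0,W)}-C\sigma\sqrt k\Big\}_+^2=Q_k(G_0,W)-o(B). \qquad ∎
$$

### 4.5 The Exact Regret

**Proposition 3 (Minimax Regret.)** *Formula (4) holds uniformly in $\sigma\in(0,\bar\sigma]$, and the two-step estimator attains it. If $\mathcal G$ is enlarged to all priors on $[a,b]$, the same statements hold with the factor $(1+\underline\ell)^\gamma$ removed.*

**Proof.** Let $m_*=\gamma\eta_0-(1-\gamma)M$. Then

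$$
e^{\sigma(2\mu+M-m_*)}=e^{\sigma(2b+\gamma a)}=(1+\bar\ell)^2(1+\underline\ell)^\gamma. \tag{16}
$$

*Upper bound.* Let $G\in\mathcal G$, $x>0$ and $\epsilon>0$. The posterior probability of $\eta\le\eta_0-\epsilon$ is at most $\pi_0^{-1}e^{M^2/2-\epsilon x}$. Hence $m(x)\ge\eta_0-o(1)$ as $x\to\infty$, uniformly over $\mathcal G$. For $x<0$ we use $m\ge-M$. This gives

$$
\inf_{G\in\mathcal G}\bar m_{k_+}(G)\ge m_*-o(1). \tag{17}
$$

Now $R=e^{2\sigma\mu}\,\mathbb E\int(\hat v-v)^2f$ and $\min(\hat v,v)\le e^{\sigma M}$. Proposition 1, Lemma 4, (16) and (17) give the upper bound.

*Lower bound.* For fixed $u\in(\eta_0,M]$, let $G_u^\circ$ have:

- mass $\pi_0/(1-\epsilon_N)$ at $\eta_0$;
- mass $\exp\{-(u-\eta_0)(2\sqrt\kappa-2\kappa^{1/4})\}$ at $u$;
- the remaining mass at $-M$.

Then $\mathcal N(G_u^\circ)\subset\mathcal G$. Comparing the three posterior weights shows that $m(2y\sqrt{k_-})$ tends to $-M$ for $-1<y<0$ and to $\eta_0$ for $0<y<1$. It also shows that the posterior concentrates at $u$, uniformly on $W_N$. By dominated convergence and (14), uniformly over $G\in\mathcal N(G_u^\circ)$,

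$$
\bar m_{k_-}(G)\to m_*,\qquad \sup_{W_N}|v_G-e^{\sigma u}|\to0. \tag{18}
$$

Take $u=M$, and pass to a subsequence along which $\sigma$ converges. Apply Proposition 2 with $W=W_N$ if the limit is positive, and with $W=\mathbb R$ if it is zero. In both cases $v_{G_0}=e^{\sigma M}+o(1)$ on $W$. Lemma 4, (16) and (18) give the lower bound.

For the enlarged class, use $\bar m_{k_+}\ge-M$ in the upper bound. In the lower bound, replace $\eta_0$ by $-M$. Then $m_*=-M$, and the constant is $e^{2\sigma b}$. ∎

The least favorable priors thus consist mainly of nulls, harmful changes, and very rare large winners. When $a<0$, the priors $G_t$ used in the proof have null mass exactly $\pi_0$. Knowing the null proportion then does not reduce the regret.

**Proposition 4 (Local Regret.)** *Fix $\sigma$ and a prior $G^\circ$ whose support has diameter $D^\circ$. Then*

$$
\inf_{\hat\ell}\sup_{G\in\mathcal N(G^\circ)}R(\hat\ell,G)\ \sim\ \exp\Big\{\sigma(a+b)+\Big(\frac12-\frac1\pi\Big)\sigma D^\circ-\frac{\sigma^2}2\Big\}\frac BN .
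$$

*The two-step estimator attains this value, and statistics with $H-\mu\notin W_N$ contribute $o(B/N)$ to its regret.*

**Proof.** Let $a'\le b'$ be the endpoints of the support of $G^\circ$. Its posterior concentrates at $b'$ as $x\to\infty$ and at $a'$ as $x\to-\infty$. By (14), uniformly over the neighborhood, $\bar m_{k_\pm}\to\gamma b'+(1-\gamma)a'$ and $v\to e^{\sigma b'}$ on $W_N$.

Proposition 1 and Lemma 4 bound the regret outside $W_N$ by $o(B/N)$. On $W_N$, Propositions 1 and 2 with Lemma 4 give matching bounds, with constant

$$
\exp\big[\sigma\{2\mu+b'-\gamma b'-(1-\gamma)a'\}-\sigma^2/2\big].
$$

This equals the stated constant. ∎

## 5 Numerical Illustration

The table evaluates $B/(\sigma^2\kappa^2/2)$, the factor by which $B$ exceeds its small-$\sigma$ approximation, for $[a,b]=[-3,3]$. The value $\sigma=0.06$ corresponds to 5,000 visitors per arm and a conversion rate of 10%.

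| $N$ | $\kappa$ | $\sigma=0.06$ | $\sigma=0.5$ | $\sigma=1$ |
|---|---|---|---|---|
| $2{,}000$ | 11.7 | 1.01 | 1.63 | 6.6 |
| $10^6$ | 15.2 | 1.01 | 1.88 | 11.0 |

These are values of the limiting formula. Since $\kappa$ grows slowly, they should not be read as finite-sample risks. They suggest that the extra price is negligible for precise tests and matters for noisy ones, such as tests with rare conversions.

## 6 Additional Related Work

Azevedo et al. (2020) and Sudijono et al. (2024) study the returns from a portfolio of A/B tests through a prior on the effects. Coey and Hung (2022) bound the regret of empirical Bayes selection by the square of the error in the estimated prior. Chen, Lei, Sudijono, Sun and Xie (2025) study selection with known costs and compare with the best rule in a given class. In these works the payoff is linear in the normal mean.

The arcsine limit in Step 2 of Lemma 3 is classical for a fixed weight with convergent recurrence coefficients (Nevai, 1979). We derived it directly because our weights vary with $N$. For the Gaussian weight, $Z_k(s)$ is the expected trace of the exponential of a Gaussian unitary matrix, which Haagerup and Thorbjørnsen (2003) evaluate in closed form. In that language, $2\sqrt k$ is the edge of the spectrum, and the factor in Lemma 3 corresponds to moving the edge by $-\bar m_k(G)$.

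## 7 Discussion

We have found the exact asymptotic cost of learning the value statistic used to rank A/B tests by lift. For a fixed standard error, it is not within any power of $\log N$ of the cost of learning the lfdr.

The analysis assumes normal statistics and a common prior for standardized effects, supported on a known interval. It does not cover the fat-tailed priors emphasized by Azevedo et al. (2020). We also do not know whether the nonparametric maximum likelihood estimator attains (4).

Appendix A transfers the result to net profit. We make no corresponding claim for profit under a false discovery constraint. Under our least favorable priors, the tests in $W_N$ have positive value and an lfdr near zero. The RBL oracle implements such tests whatever their exact value, so the constrained problem may well be easier.

## Appendix A. Analysis of the Net-Profit Objective

The appendix of Basu and Berman (2024) considers the objective $\mathbb E[(\Pi\ell-c)\delta]$. Here $\Pi$ is the baseline profit, $c$ is the switching cost, and $\delta\in\{0,1\}$ is the decision to switch. The oracle rule is $\delta_G=\mathbf 1\{\ell_G(H)>c/\Pi\}$.

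Suppose that $\Pi$ and $c$ are positive, integrable and observed, and that the pair is independent of all effects and statistics. Suppose also that the cost-to-profit ratio has a profit-weighted density $q$, meaning that

$$
\mathbb E[\Pi\,\mathbf 1\{c/\Pi\in A\}]=\int_Aq\quad\text{for Borel sets }A.
$$

Assume that $q$ is continuous on $[0,\bar\ell]$, and that $q^*=\max_{0\le r\le\bar\ell}(1+r)q(r)$ is positive.

**Proposition 5 (Minimax Loss of Profit.)** *For fixed $\sigma$,*

$$
\inf_\delta\sup_{G\in\mathcal G}\mathbb E_G[(\Pi\ell-c)(\delta_G-\delta)]\ \sim\ \frac{q^*}2\,(1+\bar\ell)\,(1+\underline\ell)^{\frac12+\frac1\pi}\,e^{-\sigma^2/2}\,\frac BN .
$$

*The infimum is over all rules based on $(H_1,\dots,H_N,H,\Pi,c)$. It is attained asymptotically by $\delta=\mathbf 1\{\hat\ell(H)>c/\Pi\}$, where $\hat\ell$ is the two-step estimator.*

**Proof.** Let $\bar\delta(r)\in[0,1]$ be the $\Pi$-weighted conditional mean of $\delta$, given all the statistics and $c/\Pi=r$. The lost profit equals

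$$
\mathbb E\int\{\ell_G(H)-r\}\big[\mathbf 1\{r<\ell_G(H)\}-\bar\delta(r)\big]q(r)\,dr, \tag{19}
$$

and the integrand is nonnegative. Note also that $e^{\sigma(\mu-m_*)}=(1+\bar\ell)(1+\underline\ell)^\gamma$.

*Upper bound.* For the proposed rule, the integrand vanishes unless $r$ lies between $\ell_G(H)$ and $\hat\ell(H)$. There $q(r)\le q^*/(1+r)$. The inner integral in (19) is thus at most

$$
\frac{q^*}2\,\frac{(\hat\ell-\ell_G)^2}{1+\min(\hat\ell,\ell_G)}=\frac{q^*}2\,e^{\sigma\mu}\,\frac{(\hat v-v_G)^2}{\min(\hat v,v_G)}.
$$

Proposition 1, Lemma 4 and (17) give the upper bound.

*Lower bound.* Fix $0<r_1<r_0<r_2<\bar\ell$, and define $u\in(\eta_0,M)$ by $e^{\sigma(u+\mu)}=1+r_0$. Let $G\in\mathcal N(G_u^\circ)$ and $H-\mu\in W_N$. By (18), $\ell_G(H)\in[r_1,r_2]$ for large $N$.

Any decision rule defines an estimator $\check\ell=r_1+\int_{r_1}^{r_2}\bar\delta(r)\,dr$. Among functions with values in $[0,1]$ and the same integral over $[r_1,r_2]$, the indicator of $[r_1,\check\ell]$ maximizes $\int_{r_1}^{r_2}(\ell_G-r)\bar\delta(r)\,dr$. The inner integral in (19) is therefore at least

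$$
\frac12\Big(\min_{[r_1,r_2]}q\Big)\{\check\ell-\ell_G(H)\}^2 .
$$

Apply Proposition 2 to $\check v=e^{-\sigma\mu}(1+\check\ell)$ with $W=W_N$. By Lemma 4 and (18), the worst-case lost profit is at least

$$
\frac{1-o(1)}2\Big(\min_{[r_1,r_2]}q\Big)(1+r_0)\,e^{\sigma(\mu-m_*)-\sigma^2/2}\,\frac BN .
$$

Let $r_1$ and $r_2$ tend to $r_0$, and then take the supremum over $r_0\in(0,\bar\ell)$. ∎
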